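# Learning from one trajectory: what does temporal dependence cost a stable compression scheme?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hard-margin support vector machine and the scenario approach to convex optimization are stable compression schemes: their output is fixed by at most $d$ observations and does not change when any of the others are removed. On independent data, such a scheme has risk at most $\varepsilon$ with probability $1-\delta$ after $O((d+\log(1/\delta))/\varepsilon)$ samples. We ask what replaces this guarantee when the scheme is trained on a time series. Let $T(u)$ be the lag at which the $\beta$-mixing coefficient falls to $u$. Up to constants, and an additive term that depends on neither $d$ nor $\varepsilon$, the worst-case sample complexity is
$$\big(d+\log(1/\delta)\big)\,T(\varepsilon)/\varepsilon+d\,T(\delta).$$
The bounds match for finitely dependent processes and for all polynomial and stretched-exponential rates. For geometric rates they match unless both $d$ and $1/\varepsilon$ are below $\log\log(1/\delta)$. The product of dimension and confidence in the second term has no counterpart for independent data. For Markov chains it disappears, and dependence costs one factor of the mixing time, with no logarithm. A spectral gap alone gives no guarantee, even for linear programs in two variables.

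## 1 Introduction

Classifiers, controllers and reserve schedules are often chosen to perform correctly on every case in a historical record. The user then needs to know how often the choice will fail on new cases. Bounds based on the capacity of the model class can be loose for this purpose, and for general convex constraints the capacity may be infinite.

Sample compression (Littlestone and Warmuth, 1986) instead counts the observations that determine the output. For *stable* schemes this count gives optimal guarantees, which underlie both the scenario approach (Calafiore and Campi, 2005; Campi and Garatti, 2008) and the optimal analysis of support vector machines (Bousquet et al., 2020).

These guarantees assume independent observations, whereas a historical record is usually a single trajectory. This paper determines what stable compression guarantees when the algorithm is run, unchanged, on the whole trajectory.

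### 1.1 The generalization problem

Let $(Z_t)_{t\in\mathbb Z}$ be a stationary process on a standard Borel space $\mathcal Z$, with marginal law $\mu$. For a finite set $J$ of times, $Z_J$ lists the corresponding observations in order, and $[n]=\{1,\dots,n\}$.

An algorithm maps each finite sequence $z$ to a *violation set* $V(z)\subseteq\mathcal Z$, the set of cases on which its output fails. We assume that the events below are measurable. The risk after $n$ observations is
$$R_n=\mu\big(V(Z_{[n]})\big).$$

**Definition 1 (Stable compression).** A set $B\subseteq J$ is a *support set* for $z_J$ if $V(z_{J'})=V(z_J)$ whenever $B\subseteq J'\subseteq J$. For $d\ge1$, the sequence $z_J$ is *$d$-compressed* if it has a support set of size at most $d$ and none of its entries lies in $V(z_J)$. The algorithm is a *stable compression scheme of size $d$* if every sequence is $d$-compressed.

For the hard-margin support vector machine in $\mathbb R^p$, the violation set consists of the misclassified labeled points, and every separable sample is $(p+1)$-compressed (Bousquet et al., 2020).

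In a *scenario program*, each observation imposes a convex constraint on a decision $x\in\mathbb R^d$, and a linear objective is minimized. The violation set consists of the observations whose constraints exclude the solution. If solutions exist and are unique, this is a stable compression scheme of size $d$ (Calafiore and Campi, 2005). We call it a *scenario linear program* if each observation contributes finitely many linear inequalities.

Throughout, $L=\ln(1/\delta)$. For independent data, a sample of size $N_0\asymp(d+L)/\varepsilon$ ensures $\mathbb P\{R_n>\varepsilon\}\le\delta$, and this order is optimal.

### 1.2 A motivating example

Suppose that the $\beta$-mixing coefficients of the data are at most $1/\tau$ at lag $\tau$. The usual remedy is to keep every $\tau$-th observation. Then $N_0$ retained points are within total variation distance $N_0/\tau$ of an independent sample. Making this smaller than $\delta$ requires a record of length about $N_0^2/\delta$. For $\delta=\varepsilon$ this is $d^2/\varepsilon^3$, ignoring logarithms.

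The resulting guarantee also covers only the algorithm trained on the thinned record. It does not transfer to the full record, because adding observations can increase the risk.

We will see that the algorithm trained on the full record needs only about $d/\varepsilon^2$ observations. More precisely, the worst-case sample complexity in this example is of order $(d+L)/\varepsilon^2+d/\delta$.

### 1.3 Related work

**Stable compression with independent data.** The expected-risk bound $d/(n+1)$ goes back to the leave-one-out argument of Vapnik and Chervonenkis (1974). Optimal tail bounds were proved by Campi and Garatti (2008) for convex programs and by Bousquet et al. (2020) for general stable schemes. Hanneke and Kontorovich (2021) and Campi and Garatti (2023) allow a data-dependent compression size, and Paccagnan and Tirlea (2026) study the tightness of such bounds. We know of no counterpart of this theory for mixing sequences.

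**Learning with dependent data.** Blocking (Yu, 1994) gives uniform convergence for classes of bounded capacity, and Deb and Mukherjee (2024) treat long-range dependence under bracketing conditions. Mohri and Rostamizadeh (2010) analyze uniformly stable algorithms. That property differs from ours, since removing one support point can change the output completely. Aldous and Vazirani (1995) and Gamarnik (2003) study PAC learning from Markov chains, and Dagan et al. (2019) use compression under Dobrushin's condition.

**Earlier techniques used here.** Leaving out a window around a test point is the basis of $h$-block cross-validation (Burman et al., 1994). Barber and Pananjady (2025) analyze conformal prediction on time series by deleting a window, switching the two remaining blocks, and using the stability of quantiles. Theorem 3 applies their argument to support sets. Our tail bound combines random deletion, in the manner of Clarkson and Shor (1989), with a Cantor-like system of gaps, as in Merlevède et al. (2009). Theorem 4 uses the union bound over blocks of Bousquet et al. (2020). Our main lower bound is built from additive secret sharing.

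### 1.4 Contributions and organization

- We prove a high-probability risk bound for every stable compression scheme on every stationary $\beta$-mixing process (Theorem 1).
- We prove lower bounds that match its two main terms (Theorem 2). For polynomial mixing they hold for linear programs, which determines the sample complexity of the scenario approach in that regime.
- We find the optimal order of the expected risk, and bound the probability of failing on the very next observation (Theorem 3).
- We prove the optimal bound $O(t_{\rm mix}(d+L)/n)$ for Markov chains (Theorem 4), and show that the relaxation time cannot replace the mixing time (Proposition 3).

Section 2 sets out the tools, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in Appendix A.

## 2 Deleting windows from a time series

### 2.1 Mixing coefficients

For $\tau\ge1$, let $\beta(\tau)$ be the total variation distance between the joint law of $\big((Z_t)_{t\le0},(Z_t)_{t\ge\tau}\big)$ and the product of its two marginals. Independent data have $\beta(1)=0$.

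**Definition 2 (Rates and sample complexity).** A *rate* is a nonincreasing sequence $b(\tau)\in[0,1]$ that tends to zero. For $u>0$, put
$$T(u)=\min\{\tau\ge1:b(\tau)\le u\}.$$
Let $N_b(d,\varepsilon,\delta)$ be the least $n_0$ such that $\mathbb P\{R_n>\varepsilon\}\le\delta$ for every $n\ge n_0$, every stable compression scheme of size $d$, and every stationary process with $\beta\le b$.

We use two elementary consequences of mixing.

**Proposition 1.** *Fix $\tau\ge1$.*

*(a) Let $J_1,J_2,J_3$ be sets of times in increasing order, with consecutive sets at distance at least $\tau$. Then the joint law of $Z_{J_1\cup J_3}$ and $Z_{J_2}$ is within $3\beta(\tau)$ of the product of their laws.*

*(b) If $\mu(A)\ge\varepsilon$, then $\mathbb P\{Z_\tau,Z_{2\tau},\dots,Z_{r\tau}\notin A\}\le e^{-\varepsilon r}+\beta(\tau)/\varepsilon$.*

### 2.2 Avoiding the support set

Deleting a window makes its two sides nearly independent, and it leaves the output unchanged if the window misses a support set. The support set depends on the data, so no fixed window is safe. We therefore place windows at random.

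A *placement* of lengths $a_1,\dots,a_m$ in an interval of integers is a choice of disjoint subintervals with these lengths, in this order.

**Proposition 2.** *Let $B$ be a set of at most $d$ points in an interval of length $M$, and suppose that*
$$(d+1)\max_i a_i+\sum_i a_i\le\gamma M$$
*for some $\gamma<1$. Then a uniformly random placement misses $B$ with probability at least $(1-\gamma)^m$.*

The exponent counts windows and does not involve $d$. We will need only $O(L)$ windows, however large $d$ is.

## 3 Main results

Except in Theorem 3 and the first part of Theorem 4, we take $\varepsilon,\delta\in(0,1/10]$.

### 3.1 Risk guarantee for mixing processes

Define
$$\Gamma(\delta)=\sum_{j\ge0:\ 2^j<L}2^j\,T\big(\delta^{2^{-j}}/4\big).$$

**Theorem 1.** *Let the process be stationary with $\beta\le b$, and suppose that*
$$n\ge320\left[\frac{(d+L)\,T(\varepsilon/16)}{\varepsilon}+d\,T(\delta/4)+\Gamma(\delta)\right].\tag{1}$$
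*Then every algorithm satisfies*
$$\mathbb P\{Z_{[n]}\text{ is }d\text{-compressed and }R_n>\varepsilon\}\le\delta.$$

The algorithm needs no knowledge of $b$, and it may depend on the order of the observations.

Thinning multiplies $N_0$ by the single long lag $T(\delta/N_0)$. In (1), by contrast, no lag depends on $d$, and the lags that depend on $\delta$ are not divided by $\varepsilon$.

### 3.2 A matching lower bound

**Theorem 2.** *For every rate $b$ and every $d\ge3$,*
$$N_b(d,\varepsilon,\delta)\ge\max\left\{\frac{(d+L)\,T(8\varepsilon)}{24\,\varepsilon},\ \frac{d\,T(18\delta)}{12}\right\}.$$
*The first bound holds even if the schemes are restricted to scenario linear programs in $d$ variables. When $b(\tau)=\tau^{-a}$, so does the second, with a constant depending on $a$.*

The first term arises when rare cases come in bursts. For the second, we build a process that occasionally splits a description of an entire stretch of data into $d-1$ shares, spread along that stretch. Any long gap removes a share and thereby hides the dependence. An algorithm that keeps all the shares can nevertheless memorize the sample.

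**Corollary 1.** *For $d\ge3$, the sample complexity has the following order, with constants depending only on $a$.*

| Rate $b(\tau)$ | Order of $N_b(d,\varepsilon,\delta)$ |
|---|---|
| $\mathbb 1\{\tau\le m\}$ | $(m+1)(d+L)/\varepsilon$ |
| $\tau^{-a}$, $a>0$ | $(d+L)\,\varepsilon^{-1-1/a}+d\,\delta^{-1/a}$ |
| $\exp(-\tau^a)$, $0<a<1$ | $(d+L)\ln^{1/a}(1/\varepsilon)/\varepsilon+d\,L^{1/a}$ |
| $e^{-a\tau}$, provided $\max\{d,1/\varepsilon\}\ge\ln L$ | $(d+L)\ln(1/\varepsilon)/\varepsilon+d\,L$ |

To obtain the table, note that $\Gamma(\delta)$ is $O((m+1)L)$, $O(\delta^{-1/a})$, $O(L^{1/a})$ and $O(L\ln L)$ in the four rows. In each case it is absorbed by the other terms of (1).

The last row shows that even geometric mixing does more than rescale the sample size. At fixed accuracy, the sum $d+L$ becomes the product $dL$.

### 3.3 Expected risk and the next observation

The risk $R_n$ refers to a fresh draw from $\mu$. A decision is often applied immediately to $Z_{n+1}$, which may depend strongly on the end of the sample. Both cases admit simple bounds in expectation.

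**Theorem 3.** *Let the process be stationary, and suppose that $Z_{[n]}$ and $Z_{[n+1]}$ are almost surely $d$-compressed. For every $\tau\ge1$,*
$$\mathbb E R_n\le\frac{2d(2\tau-1)}{n}+3\beta(\tau).\tag{2}$$
*If the algorithm ignores the order of its input, then also*
$$\mathbb P\{Z_{n+1}\in V(Z_{[n]})\}\le\frac{d(2\tau-1)}{n+1}+2\beta(\tau).\tag{3}$$
*Conversely, for all $b,d,n$ there are a stationary process with $\beta\le b$ and a scenario linear program in $d$ variables for which*
$$\mathbb ER_n\ge\tfrac1{64}\min\Big\{1,\ \min_{\tau\ge1}\big(d\tau/n+b(\tau)\big)\Big\}.$$

For independent data, (3) with $\tau=1$ is the classical bound $d/(n+1)$.

### 3.4 Risk guarantee for Markov chains

Let $P$ be a Markov kernel with stationary law $\mu$. Put
$$\Delta(s)=\sup_x d_{\rm TV}(P^s(x,\cdot),\mu),\qquad t_{\rm mix}=\min\{s\ge1:\Delta(s)\le1/4\}.$$
We assume neither reversibility nor a minorization condition.

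**Theorem 4.** *Let $Z_0,Z_1,\dots$ be a Markov chain with kernel $P$ and any initial law. For every algorithm and every $\delta\in(0,1)$,*
$$\mathbb P\left\{Z_{[n]}\text{ is }d\text{-compressed and }R_n>\frac{430\,t_{\rm mix}(d+L)}{n}\right\}\le\delta.$$
*Conversely, let $m\ge1$ be an integer and $\varepsilon,\delta\le1/10$. There are a stationary chain with $t_{\rm mix}\le2m$ and a scenario linear program in $d$ variables such that $\mathbb P\{R_n>\varepsilon\}>\delta$ whenever $n\le m\max\{d,L\}/(10\varepsilon)$.*

In particular, the support vector machine trained on a separable Markov trajectory in $\mathbb R^p$ has error $O(t_{\rm mix}(p+L)/n)$. Applying the theorem at confidence $\delta e^{-d}$ for each $d\ge1$ shows that $d$ may be chosen after seeing the data, at the price of replacing it by $2d$.

### 3.5 Would a spectral gap be enough?

For averages of a fixed function along a reversible chain, the relevant time scale is the inverse spectral gap. For compression it is not.

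**Proposition 3.** *For every $n$ and $\lambda>0$, there are a stationary reversible finite Markov chain, with all nontrivial eigenvalues in $[-\lambda,\lambda]$, and a scenario linear program in two variables, such that $R_n\ge1/2$ almost surely.*

The $\rho$-mixing and $\alpha$-mixing coefficients of this chain are at most $\lambda^\tau$. Hence neither can replace $\beta$ in Theorem 1 or in (2).

## 4 Discussion

Dependence affects a stable compression scheme through two time scales. Accuracy is governed by $T(\varepsilon)$, which limits how long a rare case can persist. Confidence is governed by $T(\delta)$, and each support point can exploit that scale separately. For Markov chains, both are replaced by the mixing time.

Three questions remain. First, we have not shown that $\Gamma(\delta)$ is necessary. For geometric rates this leaves a factor of at most order $\ln\ln(1/\delta)$, and only when both $d$ and $1/\varepsilon$ are smaller than that quantity. Second, our lower bound $d\,T(\delta)$ applies to convex programs for polynomial rates, but to general schemes otherwise. We do not know whether the support vector machine incurs it. Third, we have treated only algorithms that fit every observation, and an agnostic version would be useful.

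## A Proofs

Call a sequence $z_J$ *bad* if it is $d$-compressed and $\mu(V(z_J))>\varepsilon$. If $z_J$ is bad, with a support set $B$ of size at most $d$, then $z_{J'}$ is bad whenever $B\subseteq J'\subseteq J$.

### A.1 Proof of Theorem 1

Set
$$t=T(\varepsilon/16),\qquad r=\lceil3/\varepsilon\rceil,\qquad \ell=(r+1)t\le4t/\varepsilon,\qquad g_j=T\big(\delta^{2^{-j}}/4\big)\le g_0.$$
Let $K=2^h$ be the smallest power of two with $K\ge L$, so that $K<2L$.

**Step 1: split the sample into two independent parts.** Choose an integer $s$ uniformly from $[n/4,n/2]$, and delete the times $s+1,\dots,s+g_0$. This leaves two intervals $I,I'$, each of length at least $n/4$.

There are at least $n/8$ choices of $s$. The deleted window therefore meets a given set of $d$ points with probability at most $8dg_0/n\le1/2$. It follows that, for some fixed $s$,
$$\mathbb P\{Z_{[n]}\text{ is bad}\}\le2\,\mathbb P\{Z_{I\cup I'}\text{ is bad}\}\le2\,\mathbb Q\{Z_{I\cup I'}\text{ is bad}\}+\delta/2,$$
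where $\mathbb Q$ is the product of the laws of $Z_I$ and $Z_{I'}$. It remains to show that
$$\mathbb Q\{Z_{I\cup I'}\text{ is bad}\}\le\delta/4.\tag{4}$$

**Step 2: delete a tree of windows from each part.** Take a complete binary tree of depth $h$. Give each leaf a *test window* of length $\ell$, and each internal node at depth $j$ a *gap* of length $g_j$. Order the $2K-1$ windows recursively: left subtree, then the node's gap, then right subtree.

The total length of the windows is $K\ell+\Gamma(\delta)$. By (1),
$$(d+1)\max\{\ell,g_0\}+K\ell+\Gamma(\delta)\le\frac{8(d+L)t}{\varepsilon}+2dg_0+\Gamma(\delta)\le\frac n{40}.$$
Choose independent uniform placements of these windows in $I$ and in $I'$. By Proposition 2 with $\gamma=1/10$, both miss a given set of $d$ points with probability at least $(9/10)^{8L}\ge\delta$.

Let $J$ be the set of times in $I\cup I'$ outside all the windows. The *probe* of a test window $[x,x+\ell)$ is the vector $(Z_{x+t},Z_{x+2t},\dots,Z_{x+rt})$. Define
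$$E=\{\mu(V(Z_J))>\varepsilon,\text{ and no entry of any probe lies in }V(Z_J)\}.$$
If $Z_{I\cup I'}$ is bad and the windows miss its support set, then $E$ occurs. Averaging over placements gives
$$\delta\cdot\mathbb Q\{Z_{I\cup I'}\text{ is bad}\}\le\max_{\text{placements}}\mathbb Q(E).$$
So (4) follows once we show that $\mathbb Q(E)\le\delta^2/4$ for fixed placements.

**Step 3: assign weights to measures.** Let $\pi$ be the stationary law of a probe, and put $\eta=e^{-3}+1/16$. By Proposition 1(b), a draw from $\pi$ misses any given set of measure at least $\varepsilon$ with probability at most $\eta$.

Consider a measure whose coordinates are some of the probes and some of the observations in $J$. Say that it has *weight at most $w$* if it is dominated by a finite sum
$$\sum_k\nu_k\otimes\pi^{\otimes F_k}\qquad\text{with}\qquad\sum_k|\nu_k|\,\eta^{|F_k|}\le w.$$
Here $F_k$ is a set of probes, and $\nu_k$ is a nonnegative measure of total mass $|\nu_k|$ on the remaining coordinates. Weights have three properties.

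1. The product of measures of weights at most $w$ and $w'$, on disjoint coordinates, has weight at most $ww'$. This follows by expanding the product of the two sums.
2. If probability measures $P_1,P_2$ are within total variation distance $u$, and $P_2$ has weight at most $w$, then $P_1$ has weight at most $w+u$. Indeed, $P_1\le P_2+(P_1-P_2)_+$, and the last measure has mass at most $u$.
3. A measure on all the coordinates, of weight at most $w$, gives $E$ mass at most $w$. Indeed, $V(Z_J)$ is determined by the coordinates of $\nu_k$. When it has measure above $\varepsilon$, the probes in $F_k$ all miss it with probability at most $\eta^{|F_k|}$.

**Step 4: induct up the tree.** Associate a segment with each node. The root has segment $I$, and the gap of an internal node splits its segment into the segments of its children. Let $P_v$ be the joint law of the probes and the observations from $J$ in the segment of $v$. We claim that $P_v$ has weight at most $\delta^{2^{-j}}/2$ when $v$ has depth $j$.

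At a leaf, the probe is at distance at least $t$ from all times in $J$. Proposition 1(a) and property 2 bound the weight by
$$\eta+3\beta(t)\le e^{-3}+\frac1{16}+\frac3{160}<\frac1{2e}\le\frac{\delta^{1/K}}2.$$
At an internal node of depth $j$, the law $P_v$ is within $\beta(g_j)$ of the product of the laws of its children. Properties 1 and 2 bound its weight by
$$\left(\frac{\delta^{2^{-j-1}}}2\right)^2+\frac{\delta^{2^{-j}}}4=\frac{\delta^{2^{-j}}}2.$$

This proves the claim, and the same argument applies to $I'$. Each root thus has weight at most $\delta/2$. Since $\mathbb Q$ is a product, properties 1 and 3 give $\mathbb Q(E)\le\delta^2/4$. ∎

### A.2 Proof of Theorem 2

We use two lemmas, proved in Section A.8.

**Lemma 1.** *Let $d,g\ge1$ and $\lambda\in(0,1]$. There are a stationary process with $\beta(1)\le2\lambda$ and $\beta(g)=0$, and a scenario linear program in $d$ variables, with the following property. For $u=\lambda(1+n/g)$, the probability $\mathbb P\{R_n>\lambda/4\}$ is at least $e^{-u}$, and it is at least $1/2$ if $u\le d\ln2$.*

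**Lemma 2.** *Let $y:\mathcal Z\to[M]^r$ and $f:\mathcal Z\times[M]^r\to\{0,1\}$. There is a scenario linear program in $r+1$ variables with the following property. If $x$ is the coordinatewise maximum of $y(z_1),\dots,y(z_n)$ and $f(z_t,x)=0$ for every $t$, then $V(z_{[n]})\supseteq\{z:f(z,x)=1\}$.*

**Step 1: the first bound.** Apply Lemma 1 with $\lambda=4\varepsilon$ and $g=T(8\varepsilon)$. Then $\beta\le b$, because $b(\tau)>8\varepsilon$ for $\tau<g$. For $n\le g(d+L)/(24\varepsilon)$,
$$u\le4\varepsilon+\frac{d+L}6<\frac{d+L}3\le\max\{L,\ d\ln2\}.$$
Hence $\mathbb P\{R_n>\varepsilon\}>\delta$.

**Step 2: a process that hides its own record.** Fix $n,r\ge2$, put $p=3\delta$, and let $Q,q$ be large integers. Let $\omega_t=(X_t,\xi_t,U_{t,1},\dots,U_{t,r})$ be iid with independent components:

- $X_t$ is uniform on $[6n]$;
- each $U_{t,i}$ is uniform on $[Q]$;
- $\xi_t$ is Bernoulli, with $\mathbb P\{\xi_1=\dots=\xi_n=0\}=1-p$.

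*Stretch $s$* is the set of times $\{s,\dots,s+n-1\}$. It is *active* if $\xi_t=1$ at one of these times. Fix an injection $\mathrm{enc}:[6n]^n\to\mathbb Z_q$, with image $\mathcal C$.

Stretch $s$ owns an array of entries $\sigma^s_{t,i}\in\mathbb Z_q$, for $t$ in the stretch and $i\in[r]$. Its *shares* are the $r$ entries $\sigma^s_{t_i(s),i}$. The offsets $t_i(s)-s$ are a fixed function of the variables $U$ in the stretch, specified in Steps 3 and 4.

Given $\omega$, the arrays are independent and uniform, except that the shares of an active stretch $s$ are conditioned to sum to $\mathrm{enc}(X_s,\dots,X_{s+n-1})$. The observation $Z_t$ consists of $X_t$, the variables $U_{t,i}$, and the $r$ *payloads*
$$\big(\sigma^t_{t,i},\ \sigma^{t-1}_{t,i},\dots,\sigma^{t-n+1}_{t,i}\big),\qquad i\in[r].$$
This process is stationary. Given $\omega$, any collection of entries that omits a share of each active stretch is iid uniform.

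*Mixing.* Fix $g\ge0$, and call a stretch *crossing* if it contains both $g$ and $g+1$. Let $H_g$ be the event that some crossing stretch has no share at the times $1,\dots,2g$. We claim that
$$\beta(2g+1)\le6p\,\mathbb P(H_g).\tag{5}$$

Let $\tilde Z$ be the process in which crossing stretches always receive uniform arrays. Every other stretch lies on one side of the midpoint between $g$ and $g+1$, and depends on $\omega$ only on that side. Hence $(\tilde Z_t)_{t\le0}$ and $(\tilde Z_t)_{t\ge2g+1}$ are independent.

Given $\omega$, the observations outside $\{1,\dots,2g\}$ have the same law under $Z$ and $\tilde Z$, unless $H_g$ occurs and some crossing stretch is active. The crossing stretches cover fewer than $2n$ times, and $\xi$ is independent of $U$. This exception therefore has probability at most $2p\,\mathbb P(H_g)$. Finally, a law within distance $u$ of some product law is within $3u$ of the product of its own marginals. This proves (5).

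*Decoding.* A *selection* from a sample chooses, for each $i\in[r]$, one entry of the $i$-th payload of some observation. There are $n^{2r}$ selections from $Z_{[n]}$. Given $\omega$, the sum of a selection is uniform on $\mathbb Z_q$ unless it consists of the shares of an active stretch.

Let $G$ be the event that:

- stretch 1 is active;
- for each $i$, the values $U_{1,i},\dots,U_{n,i}$ are distinct;
- every selection from $Z_{[n]}$ with sum in $\mathcal C$ consists of the shares of an active stretch.

Given $\xi$, the last two conditions fail with total probability at most $rn^2/Q+n^{2r}|\mathcal C|/q$. For large $Q$ and $q$, we conclude that $\mathbb P(G)\ge p/2>\delta$.

**Step 3: the second bound.** If $T(18\delta)\le2$, the second bound follows from the first. Otherwise take
$$g=\lfloor(T(18\delta)-1)/2\rfloor\ge T(18\delta)/4,\qquad r=d-1,\qquad n=(r-1)g+1,$$
and space the shares evenly: $t_i(s)=s+(i-1)g$.

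For this $g$, every crossing stretch has a share in $\{1,\dots,g\}$. So (5) gives $\beta(2g+1)=0$ and $\beta(1)\le18\delta$. Since $b(\tau)>18\delta$ for $\tau\le2g$, we have $\beta\le b$.

Define an algorithm on arbitrary samples as follows. If no selection has its sum in $\mathcal C$, return $V=\emptyset$. Otherwise take the smallest such sum, in a fixed ordering of $\mathcal C$, and let $\Lambda$ be the set of symbols in the word that it encodes. Return $V=\{z:X(z)\notin\Lambda\}$ if this set contains no observation, and $V=\emptyset$ otherwise.

In the first case the empty set is a support set. In the other cases, a support set consists of the at most $r$ observations of one selection attaining that sum, together with one observation with symbol outside $\Lambda$ if there is any. So this is a stable compression scheme of size $d$.

Only stretch 1 has all its shares in $[n]$. On $G$, therefore, $\Lambda=\{X_1,\dots,X_n\}$ and $R_n\ge5/6$. Hence $N_b>n>(d-2)g\ge d\,T(18\delta)/12$.

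**Step 4: linear programs for polynomial rates.** Let $r=d-1\le n$. Now let $t_i(s)$ be the first time in stretch $s$ at which $U_{t,i}$ is largest.

Suppose that $1\le g\le n/2$. Every crossing stretch contains one of the two halves $\{1,\dots,g\}$ and $\{g+1,\dots,2g\}$. Consider the maximum of $U_{t,i}$ over the union of the crossing stretches. For large $Q$, it is attained uniquely, and in a given half, with probability at least $g/(4n)$. These events are independent over $i$. If each half receives such a maximum, then $H_g$ fails. Thus
$$\mathbb P(H_g)\le2e^{-rg/(4n)}.$$
For $g\ge n$ we have $\mathbb P(H_g)=0$. Using (5), and monotonicity of $\beta$ for $n/2<g<n$, we get $\beta(2g+1)\le12p\,e^{-rg/(12n)}$ for every $g\ge0$. Consequently,
$$\beta(\tau)\le14p\,e^{-r\tau/(24n)}\le42\,\delta\,(24an/r)^a\,\tau^{-a}.$$
So $\beta(\tau)\le\tau^{-a}$ for $n=\lfloor c_a r\delta^{-1/a}\rfloor$, where $c_a=42^{-1/a}/(24a)$. If this $n$ is smaller than $r$, then $d\delta^{-1/a}=O_a(d)$ and Step 1 already gives the claim.

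To define the program, let $y_i(Z_t)$ be the rank, in lexicographic order, of the pair formed by $U_{t,i}$ and the $i$-th payload. A vector $x$ of ranks specifies $r$ payloads. Form all sums of one entry from each, decode those that lie in $\mathcal C$, and let $\Lambda(x)$ be the set of all symbols in the resulting words. Apply Lemma 2 with $f(z,x)=\mathbb 1\{X(z)\notin\Lambda(x)\}$.

On $G$, the coordinatewise maximum $x$ specifies the payloads that contain the shares of stretch 1. So $\Lambda(x)$ contains $X_1,\dots,X_n$. Every decoded word belongs to a stretch that meets $[n]$, so $|\Lambda(x)|\le3n$. Lemma 2 gives $R_n\ge1/2$ on $G$, as required. ∎

### A.3 Proof of Theorem 3

Let $B$ and $B'$ be support sets of size at most $d$ for $Z_{[n]}$ and $Z_{[n+1]}$.

**Proof of (2).** For $t\in[n]$, put $W_t=\{s:|s-t|<\tau\}$ and $V_t=V(Z_{[n]\setminus W_t})$. If $B$ misses $W_t$, then $V_t=V(Z_{[n]})$, and in particular $Z_t\notin V_t$. By Proposition 1(a),
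$$\begin{aligned}\mathbb ER_n&\le\mathbb P\{B\cap W_t\ne\emptyset\}+\mathbb E\mu(V_t)\\&\le\mathbb P\{B\cap W_t\ne\emptyset\}+\mathbb P\{Z_t\in V_t\}+3\beta(\tau)\\&\le2\,\mathbb P\{B\cap W_t\ne\emptyset\}+3\beta(\tau).\end{aligned}$$
At most $d(2\tau-1)$ of the windows meet $B$. Averaging over $t$ gives (2).

**Proof of (3).** We use the switching argument of Barber and Pananjady (2025). For $k\in[n+1]$, let $D_k$ consist of the $\tau-1$ times just before $n+2-k$, and let $D'_k=\{k,\dots,k+\tau-1\}$. Compare two pairs of blocks:
$$\big(Z_{[n+2-k,\,n+1]},\ Z_{[1,\,n+2-k-\tau]}\big)\qquad\text{and}\qquad\big(Z_{[1,\,k]},\ Z_{[k+\tau,\,n+1]}\big).$$
Corresponding blocks have equal lengths, and the second blocks may be empty. By stationarity, both pairs are within $\beta(\tau)$ of the same product law.

In each pair, treat the last entry of the first block as the test point and train on all other entries. Since the algorithm ignores order,
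$$\begin{aligned}\mathbb P\{Z_{n+1}\in V(Z_{[n]})\}&\le\mathbb P\{B\cap D_k\ne\emptyset\}+\mathbb P\{Z_{n+1}\in V(Z_{[n]\setminus D_k})\}\\&\le\mathbb P\{B\cap D_k\ne\emptyset\}+\mathbb P\{Z_k\in V(Z_{[n+1]\setminus D'_k})\}+2\beta(\tau)\\&\le\mathbb P\{B\cap D_k\ne\emptyset\}+\mathbb P\{B'\cap D'_k\ne\emptyset\}+2\beta(\tau).\end{aligned}$$
The set $B$ meets at most $d(\tau-1)$ of the $D_k$, and $B'$ meets at most $d\tau$ of the $D'_k$. Averaging over $k$ gives (3).

**The lower bound.** Let $v=\min\{1,\min_\tau(d\tau/n+b(\tau))\}$. Apply Lemma 1 with $\lambda=v/8$ and $g=\lfloor vn/(2d)\rfloor+1$. For $\tau<g$ we have $b(\tau)\ge v/2$, so $\beta\le b$. Also $u\le1/8+d/4\le d\ln2$. Hence $\mathbb ER_n\ge\lambda/8=v/64$. ∎

### A.4 Proof of Theorem 4

Write $t=t_{\rm mix}$ and $\varepsilon=430\,t(d+L)/n$. We may assume that $\varepsilon<1$. We use the standard bound $\Delta(s)\le2^{-\lfloor s/t\rfloor}$. Put
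$$\ell=\lceil128t/\varepsilon\rceil,\qquad M=\ell+14t\le143t/\varepsilon,\qquad K=\lfloor n/M\rfloor\ge2(d+L).$$
For $i\in[K]$, *block $i$* consists of the times strictly between $(i-1)M$ and $iM$. Its *core* is the vector of $\ell$ consecutive observations starting at time $(i-1)M+7t$. Let $\pi$ be the law of $\ell$ consecutive stationary observations.

**A stationary core hits every large set.** Let $\mu(A)>\varepsilon$, and let $S$ count the visits to $A$ under $\pi$. The covariance of the visit indicators at lag $s$ is at most $\mu(A)\Delta(s)$. Hence
$$\operatorname{Var}S\le2\ell\mu(A)\sum_{s\ge0}\Delta(s)\le4t\ell\mu(A).$$
By Chebyshev's inequality, $\pi\{S=0\}\le4t/(\ell\varepsilon)\le1/32$.

**Conditioning on both endpoints changes little on average.** Given $Z_{(i-1)M}=x$, the joint law of the core and $Z_{iM}$ is within $2\cdot2^{-7}$ of $\pi\otimes\mu$. It is therefore within $3/128$ of $\pi\otimes P^M(x,\cdot)$.

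Let $u(x,y)$ be the total variation distance between $\pi$ and the law of the core given the endpoints $x$ and $y$. Disintegrating over $y$ gives
$$\int u(x,y)\,P^M(x,dy)\le3/128\qquad\text{for every }x.\tag{6}$$
Given its endpoints, the core misses a set of measure above $\varepsilon$ with probability at most $1/32+u(x,y)$. This bound holds for all such sets at once, including sets that depend on the endpoints.

**Union bound.** Fix a set $F$ of $K-d$ blocks, and let $J$ be $[n]$ with these blocks removed. Let $E_F$ be the event that $\mu(V(Z_J))>\varepsilon$ and all cores in $F$ miss $V(Z_J)$.

Given $Z_0$ and $Z_J$, the set $V(Z_J)$ is fixed. By the Markov property, the cores in $F$ are then independent, and each depends only on its two endpoints. Applying (6) successively, from the last block to the first,
$$\mathbb P(E_F)\le\mathbb E\prod_{i\in F}\Big(\frac1{32}+u(Z_{(i-1)M},Z_{iM})\Big)\le16^{-(K-d)}.$$
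If $Z_{[n]}$ is bad, its support set misses at least $K-d$ blocks, so some $E_F$ occurs. There are at most $2^K$ choices of $F$. The probability of a bad sample is therefore at most $2^{4d-3K}\le\delta$.

**The lower bound.** Take the state space $\{0,e_1,\dots,e_d\}\subset\mathbb R^d$, with $\mu(e_i)=2\varepsilon/d$. At each step, resample from $\mu$ with probability $1/m$, and otherwise stay put. Then $t_{\rm mix}\le2m$.

Minimize $\sum_ix_i$ subject to $x\ge0$ and $x\ge Z_s$ for all $s\in[n]$. The risk exceeds $\varepsilon$ if fewer than $d/2$ of the $e_i$ are observed. The expected number observed is at most $2\varepsilon(1+n/m)$. If $n\le md/(10\varepsilon)$, Markov's inequality gives $\mathbb P\{R_n>\varepsilon\}\ge1/5>\delta$.

If instead $n\le mL/(10\varepsilon)$, then no $e_i$ is observed with probability at least
$$(1-2\varepsilon)(1-2\varepsilon/m)^n\ge0.8\,e^{-L/4}>\delta.\qquad∎$$

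### A.5 Proof of Proposition 1

For (a), two applications of the definition of $\beta$ put the joint law of the three blocks within $2\beta(\tau)$ of the product of their three laws. A third application restores the joint law of the two outer blocks.

For (b), let $p_i$ be the probability that the first $i$ of these observations miss $A$. Then $p_0=1$ and $p_{i+1}\le(1-\varepsilon)p_i+\beta(\tau)$. Iterating gives the claim. ∎

### A.6 Proof of Proposition 2

A placement is determined by its increasing sequence of starting points, so there are at most $M^m/m!$ placements.

Put $a=\max_ia_i$ and $A=\sum_ia_i$. Call $y$ *safe* if $[y,y+a)$ lies in the interval and misses $B$. List the safe points as $y_1<\dots<y_{M'}$, where $M'\ge M-(d+1)a$.

For any integers $1\le u_1\le\dots\le u_m\le M'-A$, start the $i$-th window at the safe point with index $u_i+a_1+\dots+a_{i-1}$. The starts of windows $i$ and $i+1$ differ by at least $a_i$, so this is a placement, and it misses $B$. Different sequences $u$ give different placements, and there are at least $(M'-A)^m/m!$ such sequences. Since $M'-A\ge(1-\gamma)M$, the result follows. ∎

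### A.7 Proof of Proposition 3

For arbitrarily large degrees $D$, there are arbitrarily large connected $D$-regular graphs whose random walk has all nontrivial eigenvalues at most $2\sqrt{D-1}/D$ in absolute value (Lubotzky et al., 1988). Choose $D$ so that this bound is at most $\lambda$, and take such a graph on the vertex set $[M]$, with $M\ge2D^n$. Let $Z_t$ be the stationary random walk.

Apply Lemma 2 with $r=1$, $y(z)=z$ and $f(z,x)=\mathbb 1\{\operatorname{dist}(z,x)\ge n\}$. Every observation is within distance $n-1$ of the vertex $x=\max_tZ_t$. So all vertices at distance at least $n$ from $x$ are violated. At most $D^n$ vertices are closer, and hence $R_n\ge1/2$. ∎

### A.8 Proofs of Lemmas 1 and 2

**Lemma 1.** Let $\xi_{s,i}$, for $s\in\mathbb Z$ and $i\in[d]$, be iid Bernoulli variables with $\mathbb P\{\xi_{s,i}=0\}=e^{-\lambda/(gd)}$. Define $Z_t\in\{0,1\}^d$ by
$$Z_{t,i}=\max_{t-g<s\le t}\xi_{s,i}.$$
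Clearly $\beta(g)=0$.

If we recompute $(Z_t)_{t\ge1}$ with all $\xi_{s,i}$ for $s\le0$ set to zero, the result is independent of the past. It differs from the original with probability at most $1-e^{-\lambda}\le\lambda$. Hence $\beta(1)\le2\lambda$.

Minimize $\sum_ix_i$ subject to $x\ge0$ and $x\ge Z_t$ for all $t\in[n]$. Let $W$ be the number of zero coordinates of the solution. Then $W$ is binomial with $d$ trials and success probability at least $e^{-u/d}$, and
$$R_n=1-e^{-\lambda W/d}.$$
This exceeds $\lambda/4$ whenever $W\ge d/2$. We have $\mathbb P\{W=d\}\ge e^{-u}$. If $u\le d\ln2$, the success probability is at least $1/2$, so $\mathbb P\{W\ge d/2\}\ge1/2$. ∎

**Lemma 2.** Minimize $v+\sum_ix_i$ over nonnegative $(x,v)\in\mathbb R^{r+1}$. The observation $z$ imposes the constraints $x\ge y(z)$ and
$$v\ge2\langle x,w\rangle-\|w\|^2+\tfrac12f(z,w)\qquad\text{for every }w\in[M]^r.$$
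The right-hand sides increase with $x$. The unique solution therefore takes $x$ to be the coordinatewise maximum of the $y(z_t)$, and $v$ as small as possible.

The right-hand side for $w$ equals $\|x\|^2-\|x-w\|^2+f(z,w)/2$. Since $x\in[M]^r$, this is largest at $w=x$. Thus
$$v=\|x\|^2+\tfrac12\max_tf(z_t,x).$$
If the maximum is zero, the solution violates the constraints of every $z$ with $f(z,x)=1$. ∎
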